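# The Dimension of Hausdorff Metrics in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

How many dimensions does a normed space need in order to contain the Hausdorff metric on $s$-point sets with distortion $D$? We answer this for subsets of $l_\infty^s$, and for subsets of Euclidean space of any fixed dimension $d\ge2$ compared under rigid motions. In both cases the answer is $\exp(s^{\Theta(1/D)})$, for $D$ between a large constant and a small multiple of $\log s/\log\log s$. The upper bound is attained by $l_\infty$, and the lower bound holds for every norm.

We also show that the $s$-point subsets of $l_\infty^d$ embed into $l_\infty$ with dimension polynomial in $s$ and $d$ and distortion $O(\log^2 s)$. In contrast, distortion $D$ in $l_\infty$ requires dimension exponential in $d/D$ once $s\ge d^{8D}$. This confirms the exponential dependence on $d$ that Farach-Colton and Indyk expected. Our upper bounds are existence results, and we claim no running time for them.

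## 1 Introduction

The *dimension reduction* problem for a metric space $M$ asks for a normed space of least dimension that contains $M$ with a given distortion. It goes back to Johnson and Lindenstrauss [10]; see [17] for a survey. A low-dimensional embedding brings the tools of normed spaces to $M$, among them nearest neighbor search in $l_\infty$ [8] and in general norms [1].

The *Hausdorff metric* is a standard distance between point sets, and it does not come from a norm. Farach-Colton and Indyk [6] gave the first nearest neighbor algorithm for it by embedding it into $l_\infty$. For $s$-point subsets of a bounded region of $l_\infty^d$, they preserve one distance scale up to a constant using about $s^22^{O(d)}$ coordinates. They proved a lower bound of about $s^2d/\log s$ for distortion below 2, and suggested that the exponential dependence on $d$ is necessary. Backurs and Sidiropoulos [3] later preserved all scales, with dimension and distortion $s^{O(s+d)}$. Rotations are handled in [6] by querying many rotated copies of a set, rather than by an embedding.

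This leaves open how far the Hausdorff metric really is from a low-dimensional norm. A larger constant distortion, or a norm other than $l_\infty$, might have removed the exponential dependence and absorbed the rotations. We show that no constant distortion and no norm can do either in polynomial dimension, while distortion $O(\log^2s)$ does both.

**Our results.** Write $H^s(X)$ for the Hausdorff metric on subsets of $X$ with at most $s$ points.

- $H^s(l_\infty^d)$ embeds into $l_\infty$ with dimension $(sd)^{O(1)}$ and distortion $O(\log^2 s)$. This is one point of a general tradeoff (Theorem 1).
- For fixed $D$ and $s\ge d^{8D}$, embedding $H^s(l_\infty^d)$ with distortion $D$ requires dimension $e^{\Omega(d/D)}$ in $l_\infty$, and $e^{\Omega(\sqrt d/D)}$ in any normed space (Theorem 2).
- For $D$ between a large constant and a small multiple of $\log s/\log\log s$, the least dimension for $H^s(l_\infty^s)$ is $\exp(s^{\Theta(1/D)})$, whether the target is $l_\infty$ or an arbitrary norm (Theorem 3).
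- The same tradeoff, and the $O(\log^2s)$ bound in polynomial dimension, hold for sets under rigid motions in every fixed dimension $d\ge2$ (Theorem 4).
- For $2\le p\le\infty$, the spaces $H^s(l_p^d)$ embed with constant distortion into normed spaces of dimension $(sd)^{O(1)}$ if and only if $p=2$ (Theorem 5).

In particular, any rigid-motion-invariant vector of polynomial length describing planar $s$-point sets has distortion $\Omega(\log s/\log\log s)$, whatever norm is used to compare the vectors.

The upper bounds give each point a short *name* relative to its own set. In any nearby set, a point with the same name must be nearby. We construct names by a noise-tolerant form of the halving argument of learning theory [12], and shorten them using the exponential shifts of Miller, Peng and Xu [15].

Earlier lower bounds against all norms use volume, counting [13] or spectral gaps [16]. Ours uses the degree of approximating polynomials. We find among the point sets a twisted version of the torus from the theory of metric cotype [14], and analyze it by Fourier methods, as Khot and Naor [11] did for other quotients. The passage from dimension to degree is in the spirit of the pattern matrix method [19]. That method was recently applied to inner-product representations of Chamfer similarity [9], where the representation is itself a low-rank matrix.

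**Outline.** §2 fixes notation. §3 proves the upper and lower bounds over $l_\infty^d$. §4 treats rigid motions, and §5 treats $l_p^d$.

## 2 Preliminaries

**Metric spaces.** A map $f$ from a metric space $M$ to another has *distortion* at most $D$ if, after rescaling,
$$\mathrm{dist}(x,y)/D\le\mathrm{dist}(f(x),f(y))\le \mathrm{dist}(x,y)\qquad\text{for all }x,y\in M.$$
Let $\dim(M,D)$ be the least dimension of a real normed space that admits such a map from $M$. Let $\dim_\infty(M,D)$ be the least $k$ for which $l_\infty^k$ does. Throughout, $s,d\ge2$ and $\log$ has base 2.

**Hausdorff metric.** $H^s(X)$ consists of the nonempty subsets of $X$ with at most $s$ points, with the distance
$$d_H(A,B)=\max\Big\{\max_{a\in A}\mathrm{dist}(a,B),\ \max_{b\in B}\mathrm{dist}(b,A)\Big\}.$$
A nearest point of $B$ to $a\in A$ is called a *partner* of $a$. The space $H^s_{\rm rig}(l_2^d)$ has the distance $\min_g d_H(gA,B)$, where $g$ ranges over rigid motions, that is, rotations followed by translations. We write $\pi_iA$ for the projection of $A$ to the $i$th coordinate.

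**Namings.** A *pointed set* is a pair $(A,a)$ with $a\in A\in H^s(X)$. The distance between pointed sets is $\max\{d_H(A,A'),\|a-a'\|\}$.

**Definition 1** *A naming at scale $r$ with error $R\ge1$ is a function $\nu$ from pointed sets to a finite set of names such that*
$$\nu(A,a)=\nu(A',a')\ \text{ and }\ d_H(A,A')\le r\quad\Longrightarrow\quad\|a-a'\|\le Rr.$$
*If no scale is mentioned, then $r=1$.*

**Known tools.** We use two classical facts freely. A Lipschitz map into $l_\infty^k$ extends from a subset to the whole space with the same constant. Every finite-dimensional normed space has an *Auerbach basis*, in which the basis vectors and the dual functionals all have norm 1. We also need the following.

**Fact 1 (Nisan and Szegedy [18])** *Let $P$ be a real polynomial and $c>0$. If $|P|\le c$ on $\{0,1\}^n$ and $P(0)-P(e_i)\ge c$ for all $i$, then $\deg P\ge\sqrt{n/3}$.*

To obtain this form, symmetrize $P$ to a univariate polynomial $p$, and let $c'=\max_{[0,n]}|p'|\ge c$. Then $|p|\le c+c'/2$ on $[0,n]$, and Markov's inequality for polynomials gives $c'\le3c'(\deg P)^2/n$.

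**Fact 2 (Araki and Yamagami [2])** *For a square matrix $M$ let $|M|=(M^{\mathsf T}M)^{1/2}$. The map $M\mapsto|M|$ is $\sqrt2$-Lipschitz in the Hilbert–Schmidt norm.*

## 3 Embeddings of Hausdorff metrics over $l_\infty^d$

We start with the upper bound. In §3.1 and §3.2, $\|\cdot\|$ is the $l_\infty$ norm.

**Theorem 1** *For all integers $1\le T\le\log(2s)$ and $1\le G\le s$, the space $H^s(l_\infty^d)$ embeds with distortion $O(TG)$ into $l_\infty^k$, where*
$$k=(sd)^{O\left(1+s^{1/T}(\log s)/G\right)}.$$
*In particular, $T=G=\lfloor\log s\rfloor$ gives distortion $O(\log^2s)$ and $k=(sd)^{O(1)}$.*

The theorem follows at once from Lemmas 4 and 5 below.

### 3.1 Upper bound, constructing names

We first work in a finite grid. The name of $a$ lists a few of its coordinates. These are chosen so that, in each coordinate, $a$ agrees roughly with most of the points that fit the list. Since the Hausdorff metric ignores multiplicities, "most" is measured by packing numbers.

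**Lemma 1** *Let $1\le T\le\log(2s)$ be an integer and let $K=(2s)^{1/T}$. At every scale, the pointed sets in $\{0,\dots,\Lambda\}^d$ have a naming with error $4T+1$ and at most $(1+d(\Lambda+1))^{(2K+2)\ln(2s)}$ names.*

**Proof:** Measure distances in units of the scale, and fix $(A,a)$. For $0\le t\le T$, let $n_t(S)$ be the largest size of a subset of $S$ whose pairwise distances exceed $2(T-t)$. For $I\subseteq[d]$ and $S\subseteq A$ put
$$A_t(I)=\{x\in A:\ |x_i-a_i|\le t\text{ for all }i\in I\},\qquad Z_I(S)=\sum_{t=0}^TK^{-t}\,n_t(S\cap A_t(I)).$$
Since $a\in A_0(I)$ and $K\ge2$, we have $1\le Z_I(A)\le2s$.

Let $E_i=\{x\in A:|x_i-a_i|>2T\}$. Every point of $E_i$ is more than $2T-t\ge2(T-t)$ away from every point of $A_t(I\cup\{i\})$. Packings of these two parts of $A_t(I)$ can therefore be combined, and
$$Z_{I\cup\{i\}}(A)\le Z_I(A)-Z_I(E_i).$$
Set $\epsilon=1/(2K+2)$ and start with $I=\emptyset$. While some $i$ has $Z_I(E_i)\ge\epsilon Z_I(A)$, add it to $I$. This stops after at most $\ln(2s)/\epsilon$ steps. The name of $(A,a)$ is $\{(i,a_i):i\in I\}$.

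Suppose that $(A',a')$ has the same name and $d_H(A,A')\le1$. Use primes for its quantities. By symmetry, assume $Z:=Z_I(A)\ge Z'_I(A')$. Suppose for a contradiction that $|a_i-a_i'|>4T+1$ for some $i$.

For $t<T$, the partner of any point of $A_t(I)\setminus E_i$ lies in $E_i'\cap A'_{t+1}(I)$. Points more than $2(T-t)$ apart have partners more than $2(T-t-1)$ apart. Hence
$$n_t(A_t(I))\le n_t(E_i\cap A_t(I))+n_{t+1}(E'_i\cap A'_{t+1}(I)).$$
Multiply by $K^{-t}$ and sum over $t<T$. The omitted term of $Z$ is at most $K^{-T}s=1/2\le Z/2$. By the stopping rule,
$$Z/2\le Z_I(E_i)+K\,Z'_I(E'_i)<\epsilon(1+K)Z=Z/2,$$
a contradiction. ■

Next we trade error for shorter names.

**Lemma 2** *Let $\mathcal P$ be the family of pointed sets in a finite grid, and let $G\ge1$. Suppose $\mathcal P$ has a naming at scale $3G$ with error $R$ and $N$ names. Then it has a naming at scale 1 with error $(3R+2)G$ and $O(s(2N)^{2/G}\log|\mathcal P|)$ names.*

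**Proof:** Let $\mathcal C_c$ be the class of pointed sets with name $c$. In one *trial*, draw independent exponential variables $\xi_c$ of rate $\beta=\ln(2N)/G$. The *score* of $c$ at $Q\in\mathcal P$ is $\xi_c-\mathrm{dist}(Q,\mathcal C_c)$. The *winner* $w(Q)$ is the name with the highest score.

With probability at least $1/2$, all $\xi_c\le G$. The name of $Q$ itself has nonnegative score, so in that event
$$\mathrm{dist}(Q,\mathcal C_{w(Q)})\le G\quad\text{for all }Q.\tag{1}$$

For every real $u$ we have $\Pr[\xi_c\ge u-2]\le e^{2\beta}\Pr[\xi_c>u]$. Condition on the other variables and then sum over $c$. This shows that the expected number of names scoring within 2 of the winner at $Q$ is at most $e^{2\beta}=(2N)^{2/G}$.

Let $\mathcal L(A)$ be the set of all such names at the pointed sets $(A,b)$, $b\in A$. Its expected size is at most $se^{2\beta}$. Scores are 1-Lipschitz, so $w(A',a')\in\mathcal L(A)$ whenever $d_H(A,A')\le1$.

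Complete the trial by throwing the names independently into $\lceil4se^{2\beta}\rceil$ buckets. Call the trial *good* for $(A,a)$ if all $\xi_c\le G$ and no other name in $\mathcal L(A)$ shares the bucket of $w(A,a)$. This has probability at least $1/4$. So some list of $O(\log|\mathcal P|)$ trials contains a good trial for every pointed set. The new name of $(A,a)$ is the index of a good trial together with the bucket of its winner.

Suppose $(A,a)$ and $(A',a')$ have the same new name and $d_H(A,A')\le1$. Then they have the same winner $c$ in that trial. By (1), they lie within $G$ of some $(B,b),(B',b')\in\mathcal C_c$. Since $d_H(B,B')\le3G$, we get $\|b-b'\|\le3GR$, and so $\|a-a'\|\le(3R+2)G$. ■

To pass from a grid to all of $\mathbb R^d$, we fold each axis in a way that depends on the set.

**Lemma 3** *For every $W\ge1$ there is a 2-Lipschitz map $\phi_W$ from the pointed sets in $\mathbb R$ to $[0,8sW]^3$ such that, whenever $d_H(S,S')\le W$,*
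$$\|\phi_W(S,x)-\phi_W(S',x')\|\ge\min\{|x-x'|,W\}.$$

**Proof:** Let $P=8sW$ and $N(S)=S+[-P,P]$. For real $x$, let $\mu(S,x)$ be the length of $N(S)\cap(-\infty,x]$ divided by $2s$. Let $\tau(x)=\mathrm{dist}(x,2P\mathbb Z)$, and put
$$\phi_W(S,x)=\big(\mu(S,x),\ \tau(x),\ \tau(x+P/2)\big).$$
If $h=d_H(S,S')$, then $N(S)\setminus N(S')$ and $N(S')\setminus N(S)$ each have length at most $2sh$. So $|\mu(S,x)-\mu(S',x)|\le h$ for all real $x$, and $\phi_W$ is 2-Lipschitz.

Now assume that $h\le W$, that $x\le x'$, and that the two images differ by less than $W$. Since $x'\in S'$,
$$\min\{x'-x,P\}/(2s)\le\mu(S',x')-\mu(S',x)<2W.$$
Thus $x'-x<P/2$, and $[x,x']$ contains at most one multiple of $P/2$. One of the last two coordinates of $\phi_W$ is therefore affine with slope $\pm1$ on $[x,x']$. ■

**Lemma 4** *For $T$ and $G$ as in Theorem 1, $H^s(l_\infty^d)$ has a naming with error $O(TG)$ and $(sd)^{O(1+s^{1/T}(\log s)/G)}$ names.*

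**Proof:** Let $R_1=(12T+5)G$ and $W=2R_1+2$. Lemmas 1 and 2 give a naming $\nu$ of the grid $\{0,\dots,4sW\}^{3d}$ with error $R_1$ and the stated number of names.

Put $\Phi(A,x)=(\phi_W(\pi_iA,x_i))_{i\le d}$. Let $\hat x=\lfloor\Phi(A,x)/2\rfloor$, rounded coordinatewise, and let $\hat A=\{\hat x:x\in A\}$. Give $(A,a)$ the name $\nu(\hat A,\hat a)$.

If $d_H(A,A')\le1$, then $d_H(\hat A,\hat A')\le1$. Equal names then imply $\|\hat a-\hat a'\|\le R_1$, so $\|\Phi(A,a)-\Phi(A',a')\|<W$. By Lemma 3, $\|a-a'\|<W$. ■

### 3.2 Upper bound, from names to coordinates

A naming works at one scale, but an embedding must handle all scales with finitely many coordinates. We let each set choose its own scales, one for each of its packing radii.

**Lemma 5** *Let $X$ be a linear subspace of $l_\infty^d$. If $H^s(X)$ has a naming $\nu$ with error $R$ and $N$ names, then it embeds with distortion $140R$ into $l_\infty^k$, where $k=N(sdR)^{O(1)}$.*

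**Proof:** For $2\le j\le s+1$, let $\delta_j(A)$ be the maximum, over $j$-tuples from $A$, of the least distance between two entries. Repetitions are allowed. Each $\delta_j$ is 2-Lipschitz, $\delta_2$ is the diameter, and $\delta_{s+1}=0$.

**Claim 1** *For $2\le j\le s$, two points of $B$ at distance at most $\delta_j(B)/2$ are at distance at most $2\delta_{j+1}(B)$.*

**Proof of Claim:** We may assume $2\delta_{j+1}<\delta_j/2$. Take $j$ points attaining $\delta_j$. Every point of $B$ is within $\delta_{j+1}$ of one of them. Points attached to different ones are at least $\delta_j-2\delta_{j+1}>\delta_j/2$ apart. So the two given points are attached to the same one. □

Let $W=36R$. If $\delta_j(A)>0$, let $r=r_j(A)$ be the integer power of 2 with
$$\delta_j(A)/(16R)<r\le\delta_j(A)/(8R).$$
For $i\in[d]$, the *$(j,i)$-type* of $(A,a)$ is the tuple
$$\Big(\log r\bmod2,\quad \nu(A/r,a/r),\quad \lfloor\phi_W(\pi_iA/r,a_i/r)\rfloor,\quad\lfloor a_i/r\rfloor\bmod2\Big).$$
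Put $f^+(A,a)=a_i-r\lfloor a_i/r\rfloor$ and $f^-(A,a)=r-f^+(A,a)$. Both lie in $[0,r]$. For every $j$, $i$, sign, and $(j,i)$-type $\theta$ that occurs, the embedding has the coordinate
$$F(B)=\inf\{f^\pm(A,a)+4d_H(A,B):\ (A,a)\text{ has }(j,i)\text{-type }\theta\}.$$
It also has the coordinates $\delta_j(B)$ and $\max\pi_iB$. All coordinates are 4-Lipschitz, and their number is as claimed.

Let $h=d_H(A,B)>0$. By symmetry, assume $h=\mathrm{dist}(a,B)$ with $a\in A$. Suppose for a contradiction that every coordinate differs on $A$ and $B$ by less than $\eta=h/(35R)$.

If $\delta_2(A)<16R\eta$, then both sets have diameter less than $17R\eta$. The coordinates $\max\pi_i$ then give $h<18R\eta$, which is false. So there is a largest $j$ with $\delta_j(A)\ge16R\eta$. For this $j$,
$$r:=r_j(A)>\eta\qquad\text{and}\qquad\delta_{j+1}(B)<17R\eta.$$

Fix $i$ and a sign, and let $F$ be the coordinate for the $(j,i)$-type of $(A,a)$. We have $F(A)\le f^\pm(A,a)$. Hence some $(A',a')$ of the same type satisfies
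$$f^\pm(A',a')+4d_H(A',B)<f^\pm(A,a)+\eta<2r.\tag{2}$$
In particular $d_H(A',B)<r/2$, so $|\delta_j(A')-\delta_j(A)|<r+\eta\le\delta_j(A)/4$. Thus $r_j(A')\in\{r/2,r,2r\}$, and the first entry of the type forces $r_j(A')=r$.

Next, $d_H(A,A')\le h+r/2\le Wr$. The third entry of the type and Lemma 3 give $|a_i-a'_i|<r$. The fourth entry then gives $\lfloor a_i/r\rfloor=\lfloor a'_i/r\rfloor$. Therefore $f^\pm(A',a')-f^\pm(A,a)=\pm(a_i'-a_i)$. By (2), a partner $b^{i,\pm}\in B$ of $a'$ satisfies
$$\pm(b^{i,\pm}_i-a_i)<\eta.\tag{3}$$

We have found $2d$ pointed sets $(A',a')$, one for each $i$ and sign. The sets $A'$ are within $r$ of one another, and all the pointed sets have the same name at scale $r$. So the points $b^{i,\pm}$ are within
$$(R+1)r\le\delta_j(A)/4\le\delta_j(B)/2$$
of one another. By Claim 1, they are in fact within $34R\eta$ of one another. Together with (3), this gives $\|b^{1,+}-a\|<35R\eta=h$, a contradiction. ■

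### 3.3 Lower bound

**Theorem 2** *There is an absolute constant $c>0$ such that, for $D\ge1$, $d\ge3$ and $s\ge d^{8D}$,*
$$\dim_\infty(H^s(l_\infty^d),D)\ge c\,e^{cd/D}\qquad\text{and}\qquad\dim(H^s(l_\infty^d),D)\ge\frac cD\,e^{c\sqrt d/D}.$$

Both bounds come from the following configuration.

**Definition 2** *Let $q$ be even. A twisted $(q,m)$-torus with gap $\gamma$ in a metric space is a family of points $A(x,\sigma)$, for $x\in\mathbb Z_q^m$ and $\sigma=\pm1$, such that for all $x$ and $\sigma$:*

- *(T1) $\mathrm{dist}(A(x,\sigma),A(x+u,\sigma))\le1$ for all $u\in\{0,1\}^m$;*
- *(T2) $\mathrm{dist}(A(x,\sigma),A(x+\frac q2e_i,-\sigma))\le1$ for all $i$;*
- *(T3) $\mathrm{dist}(A(x,1),A(x,-1))\ge\gamma$.*

**Lemma 6** *If $M$ contains a twisted $(q,m)$-torus with gap at least $7D$, then*
$$\dim_\infty(M,D)\ge\tfrac12(1+1/q)^m\qquad\text{and}\qquad\dim(M,D)\ge\tfrac1q\,2^{\sqrt{\lfloor m/q^2\rfloor/3}}.$$

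**Proof:** Let $f$ be a 1-Lipschitz embedding into a $k$-dimensional normed space that contracts distances by at most $D$. Put $g(x)=f(A(x,1))-f(A(x,-1))$. For $u\in\{0,1\}^m$ and $i\in[m]$ we have
$$\|g(x+u)-g(x)\|\le2,\qquad\|g(x+\tfrac q2e_i)+g(x)\|\le2,\qquad7\le\|g(x)\|\le q.\tag{4}$$
The last bound holds because $q/2$ steps of type (T1) and one of type (T2) join $A(x,1)$ to $A(x,-1)$.

*The target $l_\infty^k$.* Fix a coordinate $j$ and a sign. Let $U_0=\{x:\pm g_j(x)\ge7\}$ and $U_i=U_{i-1}+\{0,e_i\}$. By (4), $\pm g_j\ge5$ on $U_m$. Hence no $U_i$ contains a whole axis-parallel cycle of the torus.

A nonempty proper subset $S$ of $\mathbb Z_q$ has $|S+\{0,1\}|\ge|S|+1$. So $|U_i|\ge(1+1/q)|U_{i-1}|$, and $U_0$ has density at most $(1+1/q)^{-m}$. The $2k$ sets $U_0$ cover the torus, which gives the first bound.

*An arbitrary target.* Let $\bar g(x)=\mathbb E_u\,g(x+u)$, with $u$ uniform in $\{0,1\}^m$. Let $\mu=\mathbb E_x\|\bar g(x)\|$, so that $\mu\ge5$. Choose functionals $\lambda_x$ of norm 1 with $\lambda_x(\bar g(x))=\|\bar g(x)\|$, and define
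$$\psi(z)=\mathbb E_x\,\lambda_x(\bar g(x+z)).$$
The second inequality in (4) also holds for $\bar g$. Therefore
$$\psi(0)=\mu,\qquad|\psi|\le\mu,\qquad\psi(\tfrac q2e_i)\le2-\mu.\tag{5}$$

We now bound the Fourier coefficients of $\psi$. Expanding in an Auerbach basis gives
$$\lambda_x(g(x'))=\sum_{j=1}^k\alpha_j(x)\beta_j(x'),\qquad|\alpha_j|\le1,\quad|\beta_j|\le q.$$
The function $z\mapsto\mathbb E_x\alpha_j(x)\beta_j(x+z)$ has Fourier coefficients $\overline{\hat\alpha_j(\xi)}\hat\beta_j(\xi)$. By Cauchy–Schwarz and Parseval, their absolute values sum to at most $q$.

Let $S_\xi=\{i:\xi_i\ne0\}$. Averaging over $u$ multiplies the coefficient at $\xi$ by a number of modulus at most $\cos(\pi/q)^{|S_\xi|}\le e^{-|S_\xi|/q^2}$. Hence
$$\sum_\xi|\hat\psi(\xi)|\,e^{|S_\xi|/q^2}\le kq.$$

Let $n=\lfloor m/q^2\rfloor$; we may assume $n\ge1$. Take $n$ disjoint blocks of $q^2$ coordinates. Form a set $J$ by picking one coordinate from each block, uniformly and independently. Then
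$$\mathbb E\,2^{|S_\xi\cap J|}=\prod_{\text{blocks }B}\big(1+|S_\xi\cap B|/q^2\big)\le e^{|S_\xi|/q^2}.$$
So we can fix $J$ with $\sum_\xi|\hat\psi(\xi)|\,2^{|S_\xi\cap J|}\le kq$. Deleting all terms with $|S_\xi\cap J|>\log(kq)$ changes $\psi$ by at most 1 at every point.

Evaluate the remaining sum at $z=\frac q2v$ for $v\in\{0,1\}^J$, and take its real part. At such points the character $\xi$ equals $\prod_{i\in J}(-1)^{\xi_iv_i}$. We thus obtain a real polynomial $P(v)$ of degree at most $\log(kq)$. By (5),
$$|P|\le\mu+1\qquad\text{and}\qquad P(0)-P(e_i)\ge2\mu-4\ge\mu+1.$$
Fact 1 gives $\log(kq)\ge\sqrt{n/3}$. ■

**Proof of Theorem 2:** Let $L,m\ge1$ be integers and let $q=8L$. Let $\omega:\mathbb Z_q\to\mathbb R^2$ list equally spaced points around the boundary of $[-1,1]^2$. In the $l_\infty$ norm,
$$\|\omega(t)\|=1,\qquad\|\omega(t+1)-\omega(t)\|\le1/L,\qquad\omega(t+4L)=-\omega(t).$$
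Put $z(x,\sigma)=(\omega(x_1),\dots,\omega(x_m),\sigma)\in\mathbb R^{2m+1}$. For $v\in\mathbb Z^m$, write $|v|=\sum_i|v_i|$ and define
$$a_v(x,\sigma)=\max\{L-|v|,0\}\cdot z\big(x+4Lv,\ (-1)^{|v|}\sigma\big).$$
For all $v$, all $u\in\{0,1\}^m$ and all $i$,
$$\|a_v(x+u,\sigma)-a_v(x,\sigma)\|\le1,\tag{6}$$
$$\|a_v(x+4Le_i,-\sigma)-a_{v+e_i}(x,\sigma)\|\le1,\tag{7}$$
$$\|a_0(x,1)-a_v(x,-1)\|\ge L.\tag{8}$$

Inequality (6) is immediate. In (7), the two points are multiples of the same unit vector, with factors differing by at most 1. For (8), if $|v|$ is even, the last coordinates are $L$ and a nonpositive number. If $|v|$ is odd, then some $v_i$ is odd, and the $i$th blocks are $L\omega(x_i)$ and a nonpositive multiple of $\omega(x_i)$.

The set $A(x,\sigma)=\{a_v(x,\sigma):v\in\mathbb Z^m\}$ has at most $(2m+1)^L$ points, since each of its points arises with $|v|\le L$. By (6)–(8), these sets form a twisted $(8L,m)$-torus with gap $L$. Take $L=\lceil7D\rceil$ and $m=\lfloor(d-1)/2\rfloor$, and apply Lemma 6. ■

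**Remark 1** *The proof uses only sets inside $[-L,L]^d$. It needs only that $f$ is a contraction and that pairs at distance at least $L$ remain $L/D$ apart. It therefore applies to single-scale contractions of the kind constructed in [6]. Their dimension cannot be lowered to $s^{O(1)}2^{o(d)}$ at any constant distortion.*

The upper and lower bounds combine as follows.

**Theorem 3** *There are constants $c,C>0$ such that, for large $s$ and $C\le D\le c\log s/\log\log s$, the space $M=H^s(l_\infty^s)$ satisfies*
$$\exp(s^{c/D})\le\dim(M,D)\le\dim_\infty(M,D)\le\exp(s^{C/D}).$$

**Proof:** For the lower bound, apply Theorem 2 to a coordinate subspace of dimension $\lfloor s^{1/(8D)}\rfloor$. This gives $\log\dim(M,D)\ge\Omega(s^{1/(16D)}/D)-O(\log D)$.

For the upper bound, apply Theorem 1 with $G=1$ and $T$ a small constant multiple of $D$. This gives $\log\dim_\infty(M,D)=O(s^{O(1/D)}\log^2s)$.

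In the stated range, $s^{1/D}\ge(\log s)^{1/c}$. For small $c$, this absorbs the factors involving $D$ and $\log s$. ■

## 4 Embeddings of Hausdorff metrics under rigid motions

Without rotations, a fixed dimension $d$ causes no difficulty. By Lemma 3, the tuple $(\lfloor\phi_1(\pi_iA,a_i)\rfloor)_{i\le d}$ is a naming of $H^s(l_\infty^d)$ with error 1. Lemma 5 then gives an embedding
$$\Psi:H^s(l_2^d)\to l_\infty^{k_0},\qquad k_0=s^{O(1)},$$
of constant distortion, which we scale to be 1-Lipschitz. All constants in this section may depend on $d$. Allowing rotations changes the picture, even in the plane.

**Theorem 4** *Fix $d\ge2$ and let $M=H^s_{\rm rig}(l_2^d)$. There are constants $c,C>0$ such that, for large $s$ and $C\le D\le c\log s/\log\log s$,*
$$\exp(s^{c/D})\le\dim(M,D)\le\dim_\infty(M,D)\le\exp(s^{C/D}).$$
*Moreover, $M$ embeds into $l_\infty$ with dimension $s^{O(1)}$ and distortion $O(\log^2s)$.*

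**Proof of the upper bounds:** By Theorem 1, it suffices to embed $M$ with constant distortion into $H^{s^{d+1}}(l_\infty^{k_0+1})$. We align a set by tuples of its own points, as in [7]. Degenerate tuples are handled by the matrix absolute value, which is used for labeled points in [5]. See [4] for related embeddings into Hilbert space.

A *framed set* is a tuple $(A,a_0,\dots,a_d)$ with all $a_i\in A$. The distance between two framed sets is
$$\min_g\max\{d_H(gA,A'),\ \max_i\|ga_i-a_i'\|_2\}.$$
Let $V$ be the matrix with columns $a_i-a_0$. Call the framed set *good* if $\det V\ge0$ and $A-a_0\subseteq V[-1,1]^d$.

Every $A$ has a good frame. Choose any $a_0$, and choose from $A-a_0$ a basis of its span with maximum volume. By Cramer's rule, every element of $A-a_0$ has coefficients in $[-1,1]$ in this basis. Pad with zero columns, and swap two columns if the determinant is negative.

For a good framed set, write $V=U|V|$ with $U$ a rotation, and put $A^\circ=U^{-1}(A-a_0)$. This is a rigid copy of $A$, in which the point $a_0+Vy$ becomes $|V|y$. So $A^\circ$ does not depend on the choice of $U$, and it does not change when the framed set is moved rigidly.

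Suppose two good framed sets are at distance $h$, and move them into optimal position. Then $\|V-V'\|=O(h)$. Take $x=a_0+Vy\in A$ with $y\in[-1,1]^d$, and let $x'$ be its partner. Then $x'-a_0'=V'y+O(h)$. By Fact 2,
$$U'^{-1}(x'-a'_0)=|V'|y+O(h)=|V|y+O(h).$$
By symmetry, $d_H(A^\circ,A'^\circ)=O(h)$.

Thus $\Psi(A^\circ)$ is an $O(1)$-Lipschitz function of the good framed set. Extend it to all framed sets, and append one more coordinate, the distance to the family of good framed sets. Let $\Sigma(A)$ be the set of values of this map over the at most $s^{d+1}$ frames of $A$.

If $A$ and $A'$ are at distance $h$ in $M$, then each frame of one is within $h$ of a frame of the other. So $d_H(\Sigma(A),\Sigma(A'))=O(h)$.

Conversely, suppose $d_H(\Sigma(A),\Sigma(A'))<\eta$. Take a good frame of $A$, and a frame of $A'$ whose value is less than $\eta$ away. By the appended coordinate, the latter is within $\eta$ of a good framed set $B$. Then $\|\Psi(A^\circ)-\Psi(B^\circ)\|=O(\eta)$. So in $M$, the set $A$ is within $O(\eta)$ of $B$, and hence of $A'$. ■

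**Proof of the lower bound:** We draw the torus of §3.3 in the plane, so that the shift $v\mapsto v+e_i$ becomes a rotation. Let $L=\lceil14D\rceil$ and $\ell=2m+1$. Take a prime $n$ with $\ell^{2L}<n\le2\ell^{2L}$.

There are fewer than $n$ nonzero vectors $v$ with $|v|\le2L$, and each is nonzero modulo $n$. By a union bound, some $\kappa\in\mathbb Z_n^m$ has $\kappa\cdot v\ne0$ for all of them. So $v\mapsto\kappa\cdot v$ is injective on $\{|v|\le L\}$.

For $w\in\mathbb Z_n$, let $y_w(x,\sigma)=a_v(x,\sigma)$ if $w=\kappa\cdot v$ with $|v|\le L$, and let $y_w(x,\sigma)=0$ otherwise. Identify a plane in $\mathbb R^d$ with $\mathbb C$, and let $\zeta=\exp(2\pi\sqrt{-1}/n)$. For $\rho$ large in terms of $L$, $m$ and $n$, put
$$P(x,\sigma)=\{0\}\cup\big\{\big(\rho+4Lj+y_w(x,\sigma)_j\big)\,\zeta^w:\ w\in\mathbb Z_n,\ j\in[\ell]\big\}.$$
Thus the $w$th ray records the vector $y_w$. The set has $1+n\ell\le\ell^{2L+2}$ points.

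Property (T1) follows from (6). For (T2), compare $y_w(x+4Le_i,-\sigma)$ with $y_{w+\kappa_i}(x,\sigma)$. If either is nonzero, they are the two points in (7) for some $v$ with $|v|\le L$ and $|v+e_i|\le L$. So rotation by $\zeta^{\kappa_i}$ brings the two sets within distance 1.

We claim (T3) with gap $L/2$. Suppose $d_H(gP(x,1),P(x,-1))<L/2$, and let $b$ be the partner of $g(0)$. All of $P(x,-1)$ lies within $\rho+O(Lm)$ of $b$. Every nonzero point of this set has another point at distance at least $\sqrt3\rho$. Hence $b=0$, and the rotation part $g_0$ of $g$ satisfies
$$d_H(g_0P(x,1),P(x,-1))<L.$$

The $\ell$ points on ray 0 of $P(x,1)$ are mapped by $g_0$ onto a single ray. The directions of their partners differ by $O(L/\rho)$, so the partners all lie on one ray $w$. Each point and its partner have norms differing by less than $L$, while norms with different indices $j$ differ by at least $2L$. So the $j$th point is matched with the $j$th point, and
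$$\|a_0(x,1)-y_w(x,-1)\|_\infty<L.$$
This contradicts (8), which also covers the case $y_w=0$.

Finally, take the largest $m$ with $\ell^{2L+2}\le s$, so that $m=\Omega(s^{1/(32D)})$. Apply Lemma 6 and conclude as in Theorem 3. ■

## 5 Extensions

The lower bound extends to every $p>2$, but not to Euclidean space.

**Theorem 5** *(a) For fixed $2<p<\infty$ and $D\ge1$, all large $d$, and a suitable $s=d^{O(D^4)}$,*
$$\dim(H^s(l_p^d),D)\ge\exp\big(\Omega(d^{1/2-1/p})\big).$$
*(b) $H^s(l_2^d)$ embeds with absolute constant distortion into a normed space of dimension $(sd)^{O(1)}$.*

**Proof of (a):** Let $L=\lceil7D\rceil$, $\tau=4L^2$ and $m=\lfloor(d-1)/2\rfloor$. Let $q$ be the least even integer above $2\pi Lm^{1/p}$. Now let $\omega:\mathbb Z_q\to\mathbb R^2$ list equally spaced points on the unit circle.

Let $\mathcal V$ be the set of $v\in[0,1]^m$ with $|v|\le\tau$ whose entries are multiples of $1/\tau$. Put $y(x,v)=L\big((1-2v_i)\omega(x_i)\big)_{i\le m}$. The set $A(x,\sigma)$ has two kinds of points:

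- $(y(x,v),0)$, for $v\in\mathcal V$;
- $(y(x,v),(-1)^{|v|}\sigma(L-|v|))$, for $v\in\{0,1\}^m$ with $|v|\le L$.

It has at most $2(m+1)^{\tau^2}$ points, and (T1) holds by the choice of $q$.

For (T2), note that $y(x+\frac q2e_i,v)=y(x,v')$, where $v'$ is $v$ with $v_i$ replaced by $1-v_i$. A point of the first kind therefore has an exact partner unless $\tau<|v'|\le\tau+1$. In that case, subtract $1/\tau$ from $\tau$ nonzero entries of $v'$. The result lies in $\mathcal V$, and $y$ moves by at most $2L/\sqrt\tau=1$. A point of the second kind with $|v|<L$ has a partner that differs only in the last coordinate, by 1. If $|v|=L$, the point is also of the first kind. The other direction is symmetric.

For (T3), the point $(y(x,0),L)$ is at least $L$ away from every point of $A(x,-1)$. For the first kind, and for $v=0$, the last coordinate shows this. Otherwise, use a block with $v_i=1$. Lemma 6 now gives the bound. ■

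For part (b) we need one more naming.

**Lemma 7** *Let $X$ be $l_2^t$ or $l_\infty^t$. Suppose $X$ is covered by $N$ families of cells of diameter at most $R$, where $R\ge1$ and cells in the same family are more than 2 apart. Then $H^s(X)$ has a naming with error $R$ and $N(st)^{O(1)}$ names.*

**Proof:** Lemma 4 gives a coarse naming with $(st)^{O(1)}$ names and error $R_0=O(\sqrt t\log^2s)$. We may assume $R\le R_0$. By a volume bound, we can color each family with integers up to $(4R_0)^t$ so that cells within $R_0$ of each other get different colors.

Given $(A,a)$, choose a cell containing $a$. At most $s$ cells of its family come within distance 1 of $A$. Some prime $P\le(st)^{O(1)}$ divides none of the nonzero differences between their colors. Name $(A,a)$ by its coarse name, the family, $P$, and the color of its cell modulo $P$.

If $(A',a')$ has the same name and $d_H(A,A')\le1$, then the two chosen cells have the same color and lie within $R_0$ of each other. So they coincide. ■

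**Proof of Theorem 5(b):** We use random projections [10], as proposed in [6, §6]. Let $t=\lceil C\log s\rceil$ for a large constant $C$.

The Voronoi cells of a maximal 1-separated subset of $l_2^t$ split into $9^t$ families as in Lemma 7, with $R=2$. Also, $l_2^t$ embeds linearly with distortion 2 into $l_\infty^{5^t}$. By Lemma 5, $H^s(l_2^t)$ embeds into $l_\infty$ with constant distortion and dimension $s^{O(1)}$.

Let $\chi(u)=\max\{|u-1|-1/4,0\}$. We claim that there are $n=O(s^2d\log(sd))$ linear maps $\Pi_j:\mathbb R^d\to\mathbb R^t$ with
$$\frac1n\sum_j\chi(\|\Pi_jv\|_2)\le\frac1{8s}\qquad\text{for every unit vector }v.\tag{9}$$
Take independent $N(0,1/t)$ entries. For fixed $v$, each term has mean at most $1/(32s)$. By Gaussian concentration, the average exceeds $1/(16s)$ with probability $e^{-\Omega(n/s^2)}$. With probability at least $1/2$, the average Hilbert–Schmidt norm of the $\Pi_j$ is at most $2\sqrt d$. A union bound over a $1/(32s\sqrt d)$-net of the sphere gives (9).

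Let $h=d_H(A,B)$. Apply (9) to the directions from points to their partners, of which there are at most $2s$. This shows that the average of $d_H(\Pi_jA,\Pi_jB)$ is at most $3h/2$.

Now say $h=\mathrm{dist}(a,B)$. By (9), each vector $a-b$ is shortened by more than half for at most a $1/(2s)$ fraction of the $j$. So $d_H(\Pi_jA,\Pi_jB)\ge h/2$ for at least half of the $j$. Embed each $\Pi_jA$ into $l_\infty$ as above, and take the $l_1$-sum of the $n$ spaces. ■

**Remark 2** *The exponent $d/D$ in Theorem 2 is optimal. For an integer $4\le R\le d$ and a random shift $u\in\mathbb Z_R^d$, consider the cubes $u+Rz+[0,R-3]^d$, $z\in\mathbb Z^d$. They cover a given unit lattice cube with probability $(1-3/R)^d$. So $e^{O(d/R)}d\log R$ shifts cover all of $\mathbb R^d$. By Lemmas 7 and 5, $H^s(l_\infty^d)$ embeds into $l_\infty$ with distortion $O(R)$ and dimension $(sd)^{O(1)}e^{O(d/R)}$.*

Three questions remain. In polynomial dimension, the best distortion for the spaces of Theorems 3 and 4 lies between $\Omega(\log s/\log\log s)$ and $O(\log^2s)$. We do not know whether the exponent $\sqrt d$ for general norms in Theorem 2 is optimal. Finally, the coordinates in Lemma 5 are defined by infima over all pointed sets, and we do not know how to evaluate them efficiently.

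## References

[1] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. *Proc. FOCS*, 2018.

[2] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81:89–96, 1981.

[3] A. Backurs and A. Sidiropoulos. Constant-distortion embeddings of Hausdorff metrics into constant-dimensional $l_p$ spaces. *Proc. APPROX/RANDOM*, 2016.

[4] J. Cahill, J. W. Iverson, and D. G. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241, 2023.

[5] H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. arXiv:2409.06829, 2024.

[6] M. Farach-Colton and P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. *Proc. FOCS*, 1999.

[7] M. T. Goodrich, J. S. B. Mitchell, and M. W. Orletsky. Approximate geometric pattern matching under rigid motions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21, 1999.

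[8] P. Indyk. On approximate nearest neighbors in non-Euclidean spaces. *Proc. FOCS*, 1998.

[9] R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

[10] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

[11] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[13] J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel Journal of Mathematics*, 93, 1996.

[14] M. Mendel and A. Naor. Metric cotype. *Annals of Mathematics*, 168, 2008.

[15] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *Proc. SPAA*, 2013.

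[16] A. Naor. A spectral gap precludes low-dimensional embeddings. *Proc. SoCG*, 2017.

[17] A. Naor. Metric dimension reduction: a snapshot of the Ribe program. arXiv:1809.02376, 2018.

[18] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[19] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.
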